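\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\spt}{\mathop{\rm spt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the optimality of nested matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chiappori, McCann and Pass which solves nested matching problems between a multidimensional population of wives and an atomless, one-dimensional population of husbands. The type spaces are open and connected. The surplus is bounded and continuous, and its derivative in the husband's type is continuous, with level sets that carry no mass of wives; their hypotheses imply these. We assign each wife to the first husband whose population-splitting sublevel set contains her. Market clearing, stability and uniqueness follow from this definition and one integration, and require only that these sets increase. The strict inclusions in the definition of nestedness serve to identify the iso-husband sets and, when the husbands' distribution has connected support, to make the matching function continuous.
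\end{abstract}

\section{Introduction}

In a marriage market with transferable utility, the stable matchings are those which maximize total surplus \citep{SS,GOZ}. If each spouse is described by a single trait and the surplus is supermodular, the solution pairs equal quantiles of the two populations \citep{Lorentz,Becker}. If wives have several traits, they come with no given order, and this recipe is no longer available.

\citet{CMP16} found a substitute for markets in which husbands remain one-dimensional. Each husband $y$ ranks the wives by their marginal surplus from his trait, and marks off a bottom segment whose mass equals that of the husbands below him. The model is called \emph{nested} when these segments grow with $y$, in a suitably strict sense. Their main theorem (Theorem~14, in \S4.1) states that, for a non-degenerate surplus and diffuse populations, the boundaries of nested segments are the level sets of the unique optimal matching. It is proved in \citet[Theorem~4]{CMP17}, and that is the only full proof we know of. Later work has applied the result to variational problems \citep{NP} and has given an analogue for finitely many husband types \citep{AP}.

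The purpose of this paper is to give a simpler proof. The existing one assembles the matching from its level sets. It must therefore deal with the wives who lie on none of these sets or on several, and with the jumps of the husbands' marginal payoff. We start instead from the segments, and send each wife to the first husband whose segment contains her. This map is defined everywhere, and its distribution can be read off at once. By its very definition, a wife's net payoff rises strictly until she reaches her assigned husband, and never rises afterwards. This gives stability. It also gives uniqueness: no optimal matching can give her a lower husband, and market clearing then leaves no room to give her a higher one.

Several ingredients are borrowed. The husbands' payoff function and the counting argument for the splitting levels come from \citet{CMP17}. Recovering a function from an increasing family of sets is the device behind the lemma of \citet{Urysohn}. A closely related formula for the optimal map was derived, under other hypotheses, by \citet{Pass12}, and appears in Example~1 of \citet{CMP16}. What we change is to take such a formula as the definition and to run the whole proof from it. Section~\ref{S:compare} compares the two arguments in detail.

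Lemma~\ref{L:split} and Theorem~\ref{T:main} below together give all the assertions of the original theorem, under weaker hypotheses. Two statements about endpoints need to be made precise. The interval of splitting levels can fail to be closed at the lowest husband type if the surplus degenerates there, and the continuous extension of the matching takes values in the closure of the husbands' interval, which may include $\pm\infty$. Section~\ref{S:examples} shows that both qualifications are necessary.

\section{Matching under transferable utility: the framework}

\subsection{The model}

Wives and husbands have types in connected open sets $X\subset\R^m$ and $Y\subset\R$, with Borel probability distributions $\mu$ and $\nu$. A couple $(x,y)$ produces a surplus $s(x,y)$. A \emph{matching} is an element $\gamma$ of the set $\Gamma(\mu,\nu)$ of measures on $X\times Y$ with marginals $\mu$ and $\nu$, and its total surplus is $s[\gamma]:=\int s\,d\gamma$. It is \emph{stable} if there are payoffs $u\in L^1(\mu)$ and $v\in L^1(\nu)$ such that $u(x)+v(y)\ge s(x,y)$ throughout $X\times Y$, with equality $\gamma$-a.e. In that case every $\gamma'\in\Gamma(\mu,\nu)$ satisfies
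\begin{equation}\label{gap}
s[\gamma]-s[\gamma']=\int_{X\times Y}\big(u(x)+v(y)-s(x,y)\big)\,d\gamma'\ \ge 0,
\end{equation}
so $\gamma$ maximizes total surplus. We need nothing else from the theory of optimal transport.

Write $s_y=\partial s/\partial y$ and, for $k\in[-\infty,\infty]$,
\[
X(y,k):=\{x\in X\mid s_y(x,y)=k\},\qquad X_\le(y,k):=\{x\in X\mid s_y(x,y)\le k\},
\]
with $X_<$ and $X_>$ defined likewise. Our standing hypothesis is the following.
\begin{itemize}
\item[(H)] The surplus $s$ is bounded, $s$ and $s_y$ are continuous on $X\times Y$, the measure $\nu$ has no atoms, and $\mu[X(y,k)]=0$ for all $y\in Y$ and $k\in\R$.
\end{itemize}
\citet{CMP16} assume that $s\in C^2$ with $D_xs_y\ne0$, that $\mu$ vanishes on $C^1$ hypersurfaces, and that $\nu$ has no atoms. By the convention of their \S2.1.1, $s$ and its derivatives are bounded. These assumptions imply (H), since each $X(y,k)$ is then a $C^1$ hypersurface by the implicit function theorem. The bound on $s_{yy}$ also makes $s_y$ extend continuously to $X\times\overline Y$.

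Let
\[
G(y):=\nu[(-\infty,y)],\qquad I=(a,b):=\{y\in\R\mid 0<G(y)<1\}\subset Y,
\]
where $a$ and $b$ may be infinite. Since $\nu$ has no atoms, $G$ is continuous and each of its level sets is $\nu$-null. In particular $\nu[I]=1$.

\subsection{Splitting the population}

A level $k$ \emph{splits the population proportionately} at $y$ if
\begin{equation}\label{split}
\mu[X_\le(y,k)]=G(y).
\end{equation}
Such levels are quantiles of $s_y(\cdot,y)$, and they have the usual properties of quantiles.

\begin{lemma}[Splitting levels]\label{L:split}
Assume {\rm(H)}. For each $y\in Y$, the solutions $k\in[-\infty,\infty]$ of \eqref{split} form a non-empty interval $[k^-(y),k^+(y)]$, whose endpoints are finite if $y\in I$. The functions $k^+$ and $-k^-$ are upper semicontinuous. If $s_y$ extends continuously to $X\times\overline Y$, the same holds on $\overline Y$, except that at $y=\inf Y$ the value $k^+(y)$ itself solves \eqref{split} only when $\mu[X(y,k^+(y))]=0$.
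\end{lemma}

\begin{proof}
The masses $\mu[X_\le(y,k)]$ and $\mu[X_<(y,k)]$ are non-decreasing in $k$, and respectively right and left continuous. We may therefore define $k^\pm(y)$ by
\[
k\ge k^-(y)\iff\mu[X_\le(y,k)]\ge G(y),\qquad
k\le k^+(y)\iff\mu[X_<(y,k)]\le G(y).
\]
Every $k$ satisfies at least one of these conditions, so $k^-\le k^+$. Both are finite if $0<G(y)<1$. When $X(y,k)$ is null, the two conditions together are equivalent to \eqref{split}. At $y=\sup Y$ we have $G(y)=1$, so the first condition is \eqref{split} and the second is vacuous. At $y=\inf Y$ we have $G(y)=0$, so $k^-(y)=-\infty$, and \eqref{split} says that $k\le k^+(y)$ and $X(y,k)$ is null; the latter is automatic for $k<k^+(y)$.

Finally, for real $c$,
\[
k^+(y)<c\iff\mu[X_<(y,c)]>G(y),\qquad k^-(y)>c\iff\mu[X_>(y,c)]>1-G(y).
\]
These masses are lower semicontinuous in $y$ by Fatou's lemma, so both conditions are open.
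\end{proof}

If $s_y$ is bounded, \eqref{split} also has real solutions where $G(y)\in\{0,1\}$: any $k<\inf s_y$ or $k>\sup s_y$, respectively, will do.

\section{Nested multi-to-one dimensional matching}

\subsection{Constructing the solution}

For $y\in Y$, set
\[
A_y:=X_\le(y,k^+(y)),\qquad B_y:=X_<(y,k^-(y)).
\]
Thus $A_y$ is closed in $X$ and has mass $G(y)$, while $B_y$ is an open subset of $A_y$.

\begin{definition}[Nestedness]
The model $(s,\mu,\nu)$ is \emph{monotone} if $A_y\subset A_{y'}$ whenever $y<y'$ in $Y$. It is \emph{nested} if, in addition, $A_y\subset B_{y'}$ whenever $G(y)<G(y')$.\footnote{The original definition also asks that $X_\le(y,k^-(y))$ be non-decreasing in $y$. We do not use this.}
\end{definition}

We think of $A_y$ as the set of wives who marry no higher than $y$. This suggests the matching function $F:X\to[a,b]$ given by
\begin{equation}\label{F}
F(x):=\inf\{y\in I\mid x\in A_y\},\qquad \inf\emptyset:=b.
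\end{equation}

\begin{theorem}[Optimality of nested matchings]\label{T:main}
Let $X\subset\R^m$ and $Y\subset\R$ be connected open sets, and assume {\rm(H)}.
\begin{itemize}
\item[\rm(a)] If the model is monotone, then $F_\#\mu=\nu$. The matching $\gamma=(id\times F)_\#\mu$ is stable, and is the only maximizer of total surplus on $\Gamma(\mu,\nu)$.
\item[\rm(b)] If the model is nested, then $k^+=k^-$ holds $\nu$-a.e. Moreover, $\mu$-a.e.\ $x$ belongs to $X(y,k^+(y))$ for exactly one $y\in Y$, namely $y=F(x)$.
\item[\rm(c)] If the model is nested and $\spt\nu$ is connected, then $F:X\to[a,b]$ is continuous.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $r$ and $t$ range over $I$. By \eqref{F} and monotonicity, $x\notin A_t$ for $t<F(x)$ and $x\in A_t$ for $t>F(x)$. That is,
\begin{equation}\label{sign}
s_y(x,t)>k^+(t)\ \text{ for }t<F(x),\qquad s_y(x,t)\le k^+(t)\ \text{ for }t>F(x).
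\end{equation}

(a) \emph{Market clearing.} The set $\{F<t\}=\bigcup_{r<t}A_r$ is an increasing union, so it is Borel and has mass $\sup_{r<t}G(r)=G(t)$. Hence $X_0:=F^{-1}(I)$ has full measure and $F_\#\mu=\nu$.

\emph{Stability.} On $I$ the functions $k^-\le k^+$ are finite and semicontinuous, so $k^+$ is Borel and locally bounded. Fix $y_0\in I$ and, for $x\in X_0$ and $y\in I$, put
\[
v(y):=\int_{y_0}^yk^+(t)\,dt,\qquad u(x):=s(x,F(x))-v(F(x)).
\]
By \eqref{sign},
\begin{equation}\label{key}
u(x)+v(y)-s(x,y)=\int_{F(x)}^y\big(k^+(t)-s_y(x,t)\big)\,dt\ \ge0,
\end{equation}
with equality if $y=F(x)$ and strict inequality if $y<F(x)$.

Freezing either variable in \eqref{key} shows that $u,v\ge-M$ for some constant $M\ge0$. Since $u+v\circ F\le\sup|s|$, both $u$ and $v\circ F$ are bounded, so $u\in L^1(\mu)$ and $v\in L^1(\nu)$. Giving $u$ and $v$ the value $M+\sup|s|$ on the null sets $X\setminus X_0$ and $Y\setminus I$ extends the inequality $u+v\ge s$ to all of $X\times Y$. Thus $\gamma$ is stable, and it is a maximizer by \eqref{gap}.

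\emph{Uniqueness.} If $\gamma'$ is any maximizer, then \eqref{gap} and the strict inequality in \eqref{key} force $y\ge F(x)$ for $\gamma'$-a.e.\ $(x,y)$. But $y$ and $F(x)$ both have law $\nu$ under $\gamma'$, so the non-negative function $\arctan y-\arctan F(x)$ has integral zero. Hence $y=F(x)$ holds $\gamma'$-a.e., which means $\gamma'=\gamma$.

\medskip
(b) For $y\in Y$ let $S_y:=A_y\setminus B_y=\{x\mid k^-(y)\le s_y(x,y)\le k^+(y)\}$. Nestedness gives
\begin{equation}\label{disjoint}
S_y\cap S_{y'}=\emptyset\quad\text{whenever }G(y)\ne G(y').
\end{equation}
Suppose $y\in I$ and $k^-(y)<k^+(y)$. Since $0<G(y)<1$, the function $s_y(\cdot,y)$ takes a value at most $k^-(y)$ and a value above $k^+(y)$. As $X$ is connected, it takes all values in between, so $S_y$ has non-empty interior. By \eqref{disjoint}, such $y$ account for only countably many values of $G$. The monotone function $G$ also takes only countably many values more than once. Discarding the corresponding level sets of $G$, we find that $\nu$-a.e.\ $y\in I$ satisfies
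\begin{equation}\label{good}
k^-(y)=k^+(y)\qquad\text{and}\qquad G(y')\ne G(y)\ \text{ for all }y'\ne y.
\end{equation}

By (a), for $\mu$-a.e.\ $x$ the point $y=F(x)$ lies in $I$ and satisfies \eqref{good}. Letting $t\to y$ from each side in \eqref{sign}, and using semicontinuity, we get
\[
k^-(y)\le\liminf_{t\uparrow y}k^-(t)\le s_y(x,y)\le\limsup_{t\downarrow y}k^+(t)\le k^+(y).
\]
Thus $x\in S_y=X(y,k^+(y))$. For $y'\ne y$, \eqref{disjoint} and \eqref{good} exclude $x$ from $S_{y'}$, and hence from its subset $X(y',k^+(y'))$.

\medskip
(c) If $\spt\nu$ is connected, it contains $I$, so $G$ is strictly increasing on $I$. Then $A_r\subset B_{r'}\subset A_{r'}$ for all $r<r'$ in $I$. It follows that for every $t\in I$,
\[
\{F<t\}=\bigcup_{r<t}B_r\ \text{ is open},\qquad\{F\le t\}=\bigcap_{r>t}A_r\ \text{ is closed in }X.
\]
Therefore $F$ is continuous.
\end{proof}

Part (b) says that the original prescription, which sets $F(x)=y$ on $X(y,k^+(y))$, is unambiguous $\mu$-a.e.\ and agrees there with \eqref{F}. Part (a) then gives the stability and unique optimality of that matching, and part (c) gives its continuous extension to $X$.

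\subsection{Comparison with the earlier proof}\label{S:compare}

From \citet{CMP17} we have kept the payoff $v'=k^+$, the idea of integrating an inequality between $s_y$ and $k^+$, the bounds on $u$ and $v$, and the count of disjoint open sets in (b). Continuity is checked on half-lines in both proofs. Three parts of the earlier argument are no longer needed.

First, $F$ is defined there on the leaves $X(y,k^+(y))$. To show that it is defined almost everywhere, is measurable and clears the market, one must classify the gaps of this foliation: open ones caused by jumps of $k^+$, and closed ones caused by holes in $\spt\nu$. Here market clearing is the identity $\{F<t\}=\bigcup_{r<t}A_r$. The leaves enter only after the problem has been solved.

Second, the stability inequality is proved there in two stages. Where $k^+=k^-$, a point on a leaf is approximated by points strictly to one side of it, using non-degeneracy. The other leaves are reached by proving that $k^+$ is right continuous and passing to the limit in the (closed) subdifferential of $v$ relative to $s$. Here the required signs \eqref{sign} restate the definition of $F$, and hold for every wife. One-sided continuity of $k^\pm$, which that paper records as an additional conclusion, plays no role.

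Third, optimality is first obtained there from cyclical monotonicity, and uniqueness is the subject of a separate duality argument, which reproves optimality along the way. Here both come from \eqref{key}. Uniqueness rests on the elementary fact that two ordered random variables with the same law are equal, and does not require the leaves to be disjoint.

\section{Examples}\label{S:examples}

Our first example shows that part (a) covers models outside the original theorem, and that monotonicity alone does not give part (c).

\begin{example}[Monotone but not nested]
Let $X=(-1,1)^2$ and $Y=(0,1)$. Take $\mu$ uniform on $D=\{x\in X\mid 0<x_2<x_1^2\}$, $\nu$ uniform on $Y$, and
\[
s(x,y)=x_2y-\tfrac12x_1^2y^2.
\]
Then $s_y=x_2-yx_1^2$, so $D_xs_y\ne0$. We have $\mu[X_\le(y,0)]=y$, and moving the level away from $0$ changes this mass, so $k^\pm=0$. The sets $A_y=\{x_2\le yx_1^2\}$ increase with $y$. The origin lies in every $A_y$ and in no $B_y$, so the model is not nested. By part (a), the unique optimal matching is $F(x)=x_2/x_1^2$ on $D$. It has no continuous extension to the origin.
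\end{example}

The other two examples satisfy all the original hypotheses, and explain our qualifications about endpoints.

\begin{example}[A degenerate endpoint]
Let $\mu$ and $\nu$ be uniform on $X=Y=(0,1)$, and let $s=xy^2$. At $y=0$ we have $s_y\equiv0$, so \eqref{split} holds exactly when $k<0$. The exception in Lemma~\ref{L:split} therefore occurs. The version of the theorem in \citet{CMP17} avoids it by considering only $y\in Y$.
\end{example}

\begin{example}[The range of the extension]
Let $X=(-1,2)$, let $\mu$ be uniform on $(0,1)$, and let $\nu$ have a positive density on an open interval $Y$. For $s=x\arctan y$ we find $A_y=\{x\le G(y)\}$ and $B_y=\{x<G(y)\}$. The model is nested and $F=G^{-1}$ on $(0,1)$. Any continuous extension must send the points $0,1\in X$ to the endpoints of $Y$, whether these are finite or infinite.
\end{example}

\section{Conclusion}

Under hypothesis (H), the two requirements in the definition of nestedness do separate jobs. Monotonicity of the population-splitting sets is enough to solve the matching problem, uniquely and by the explicit formula \eqref{F}. The strict inclusions then ensure that almost every wife lies on a single leaf $X(y,k^+(y))$ and, when $\spt\nu$ is connected, that the matching is continuous. Taking the two requirements in this order is what shortens the proof.

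\end{document}
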